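# Exact Recovery for Multilevel Graph Bisection with an Arbitrary Coarse Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel partitioning contracts a graph, partitions the contracted graph, and refines the result by local search. We prove an exact recovery guarantee for this scheme in the stochastic block model with two equal clusters and edge probabilities $\alpha p\le q<p\le 1-\alpha$, where $\alpha>0$ is fixed. We require that the first contraction follows a random greedy matching. We also require that the last refinement makes one random pass of greedy swaps, over one node from each matched pair, before it descends to a local optimum. The clusters are then recovered with high probability whenever $p-q\ge C_\alpha\sqrt{p/n}\,\log n$, which is within a factor $O(\sqrt{\log n})$ of the information-theoretic limit. The guarantee holds whatever is done at the coarse levels, even if the coarse graph is partitioned by an adversary who knows the clusters. It becomes false if this adversary sees the uncontracted graph. The proof shows that contraction hides enough randomness to make every uninformative starting point unstable.

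## 1. Introduction

The stochastic block model is the standard setting in which graph clustering algorithms are compared. In its basic form, $n$ nodes are split into two equal clusters, and two nodes are joined with probability $p$ inside a cluster and $q<p$ across clusters. When $p$ and $q$ are comparable and bounded away from one, exact recovery requires $p-q$ to be at least of order $\sqrt{p\log n/n}$ (Abbe et al., 2016; Mossel et al., 2016). Spectral and convex methods attain this order (Boppana, 1987; Hajek et al., 2016).

Large graphs, however, are usually partitioned by the *multilevel* scheme (Bui et al., 1989; Hendrickson & Leland, 1995; Karypis & Kumar, 1998); see Buluç et al. (2016) and Çatalyürek et al. (2023) for surveys. This scheme contracts a matching, partitions the smaller graph recursively, and improves the projected partition by local moves. Yang & Xu (2015) pointed out that it was unclear whether such methods admit any exact recovery guarantee. They proposed instead a divide and conquer framework, which contracts the clusters found in random subgraphs. Its analysis needs the contracted groups to be nearly pure. The groups formed by a matching are far from pure, and to our knowledge the question has remained open.

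The closest results concern local search on a single level. Jerrum & Sorkin (1998) analyzed the Metropolis algorithm for $p-q\ge n^{-1/6+\epsilon}$. Condon & Karp (2001) reached $n^{-1/2+\epsilon}$ with a greedy procedure that builds the two sides gradually. Carson & Impagliazzo (2001) obtained the order $n^{-1/4}\log^3n$ for generic hill-climbing and $n^{-1/2}\log^3n$ for a tailored variant. Cohen-Addad et al. (2020) treated the local moves of the Louvain method for $(p-q)/\sqrt p\ge n^{-1/6+\epsilon}$. These analyses use a starting point that is independent of the graph or already correlated with the clusters. A multilevel algorithm promises neither. Its starting point has been optimized on the same edges, and optimization on the same edges can lead to a local optimum that is unrelated to the clusters.

The goal of this paper is to show that contraction itself rules out this failure. We fix only the first matching and the first pass of the last refinement, and allow any computation on the coarse graph in between. For two equal clusters with $\alpha p\le q<p\le1-\alpha$, we prove exact recovery when $p-q\ge C_\alpha\sqrt{p/n}\,\log n$. This covers dense graphs as well as graphs with average degree of order $\log^2n$. It places no restriction on the number of levels, the deeper matchings, the coarsest partitioner or the intermediate refinements. The main tool is an instability theorem for noisy threshold processes with an arbitrary initial condition.

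**Notations.** For a matrix, $\|\cdot\|$ is the spectral norm, and for a vector it is the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $\alpha$.

## 2. Multilevel Graph Bisection

We first describe the model, then explain the idea of the analysis, and finally state the algorithm.

### 2.1. Planted Bisection Model

Let $n$ be even. A *bisection* is a vector $x\in\{\pm1\}^n$ whose entries sum to zero. Fix a bisection $\sigma$, which encodes the true clusters. Distinct nodes $u,v$ are joined independently, with probability $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise. Let $A$ be the adjacency matrix, and put
$$W=A-\mathbb EA,\qquad \delta=p-q,\qquad d=np,\qquad \lambda=\delta n/\sqrt d .$$
Note that $\lambda\le\sqrt d\le\sqrt n$, and that
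$$A=\tfrac{p+q}{2}\mathbf 1\mathbf 1^\top+\tfrac\delta2\sigma\sigma^\top-pI+W. \tag{1}$$

The *overlap* of a bisection $x$ is $M=\sigma^\top x$. Its *cut*, the number of edges between its sides, equals a constant minus $x^\top Ax/4$.

A *swap* exchanges two nodes $u,v$ on opposite sides. It replaces $x$ by $x+2z$, where $z_u=-x_u$, $z_v=-x_v$ and the other entries of $z$ are zero. The overlap changes by $4s$, where $s=\sigma^\top z/2\in\{0,\pm1\}$. The *gain* of the swap is the decrease in the cut. By (1), it equals
$$\Gamma=z^\top Ax-2A_{uv}=\delta sM+z^\top Wx+2p-2A_{uv}. \tag{2}$$
A bisection is *swap-optimal* if no swap has positive gain.

### 2.2. Intuition

When $p$ is close to $q$, about half of the matched pairs straddle the two clusters. A bisection that keeps the pairs together then misplaces at least about a quarter of the nodes. Recovery must therefore come from refinement, and we have to understand why refinement does not get stuck.

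Consider a matched pair $\{u,u'\}$ and a node $w$ adjacent to exactly one of its members. The coarse graph does not record which one. There are order $d$ such nodes $w$, so the gain of moving $u$ contains noise of order $\sqrt d$ that no computation on the coarse graph can anticipate. This is as large as the typical value of $z^\top Wx$ in (2). Hence, just after uncontraction, greedy swaps behave as if they were made at a positive temperature.

The term $\delta sM$ biases these random decisions in the direction that increases $|M|$. This suggests that a small change in the overlap is multiplied by $e^{c\lambda}$ during one pass, so that $\lambda\ge C\log n$ should suffice. Amplification of a small imbalance by greedy steps is also the idea behind Condon & Karp (2001) and Carson & Impagliazzo (2001).

The new difficulty is that the starting point depends on $W$. Each swap alters the later gains through $W$, and this feedback might cancel the amplification. A direct comparison of two nearby runs does not exclude this, because the decisions are discontinuous. We therefore transfer part of the hidden noise from the gains to the decisions. The law of the process is unchanged, but the feedback becomes Lipschitz and is then too weak to stop the amplification.

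### 2.3. Algorithm

Given a matching, the *coarse graph* has one super node for each matched pair and one for each unmatched node. The weight between two super nodes is the number of edges between them.

**Definition 1 (Coarse Solver).** *A coarse solver $\mathfrak A$ is any randomized map that receives the matching and the coarse graph and returns a bisection of the $n$ nodes. It may use unlimited time and may depend on $p$, $q$ and $\sigma$.*

**Example 1.** *Coarsen further by heavy-edge matching or any other rule, partition the coarsest graph, refine at each coarse level, and project to the original nodes, restoring exact balance if necessary. This is a coarse solver.*

**Definition 2 (Finishing Procedure).** *A finishing procedure $\mathfrak F$ receives $A$ and a bisection, and returns a swap-optimal bisection whose cut is no larger.*

**Example 2.** *The algorithm of Kernighan & Lin (1970) is a finishing procedure. So is any rule that makes improving swaps until none remains.*

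---

**Algorithm 1** Multilevel Bisection

**Input:** Adjacency matrix $A$, coarse solver $\mathfrak A$, finishing procedure $\mathfrak F$.

**Procedure:**

1) *Match.* Visit the nodes in an order that does not depend on the graph. If the current node is unmatched and has unmatched neighbors, match it to a uniformly random one.

2) *Contract and solve.* Build the coarse graph and obtain a bisection from $\mathfrak A$.

3) *Random pass.* Choose one node from each matched pair, uniformly and independently. List the chosen nodes in uniformly random order $u_1,v_1,u_2,v_2,\dots$. For $i=1,2,\dots$, swap $u_i$ and $v_i$ if they are on opposite sides and the gain is positive.

4) *Finish.* Apply $\mathfrak F$ and return its output.

---

On an unweighted graph, Step 1 is heavy-edge matching with random tie-breaking. Step 3 is our only addition to the usual scheme. It has no parameters and makes only improving moves.

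## 3. Theoretical Analysis

We first state an instability theorem for an abstract process, and then give the guarantee for Algorithm 1 that follows from it. All proofs are in the appendix.

### 3.1. Instability of Noisy Threshold Processes

Let $a\in\mathbb R^N$, $s\in\{0,\pm1\}^N$ and $b>0$, and let $L$ be a strictly lower triangular $N\times N$ matrix. Let $\xi_i,\zeta_i$ be independent standard normal variables. Starting from $S_0=0$, define
$$h_i=a_i+\xi_i+\sum_{j<i}L_{ij}\Delta_j+bs_iS_{i-1},\qquad \Delta_i=\mathbb 1\{h_i+\zeta_i\ge0\},\qquad S_i=S_{i-1}+s_i\Delta_i . \tag{3}$$
In our application, $\Delta_i$ records whether the $i$th swap is made, and $4S_i$ is the change in overlap. Put $\ell=\lfloor1/b\rfloor$. The *blocks* are the sets $I_k=\{(k-1)\ell+1,\dots,k\ell\}$ for $1\le k\le\lfloor N/\ell\rfloor$.

**Theorem 1.** *For every $\gamma\in(0,1]$ and $H\ge1$ there are $\kappa,\beta,N_0>0$ with the following property. Suppose that $N\ge N_0$, $\|L\|\le\kappa$ and $\beta\log N\le bN\le\log^2N$, and that every block has at least $\gamma\ell$ indices with $s_i\ne0$. Then for every $a\in\mathbb R^N$, with probability at least $1-N^{-1/7}$, some block has more than $\gamma\ell/4$ indices with $|h_i|>H$.*

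**Remark.** No randomness is assumed of $a$ or $L$, which is what permits an arbitrary coarse solver. The proof couples runs with nearby initial conditions and shows that at most one of them stays trapped. Jin et al. (2017) use this strategy for gradient descent near a saddle point. Adding Gaussian noise to binary variables to obtain a better-behaved continuous system is familiar from spin systems (e.g., Bauerschmidt & Bodineau, 2019).

### 3.2. Performance Guarantee of Algorithm 1

**Theorem 2.** *For every $\alpha\in(0,1/2)$ there are constants $C_\alpha,n_\alpha$ such that the following holds for all even $n\ge n_\alpha$. If $\alpha p\le q<p\le1-\alpha$ and*
$$p-q\ \ge\ C_\alpha\sqrt{\frac pn}\,\log n, \tag{4}$$
*then for every coarse solver and every finishing procedure, Algorithm 1 returns $\sigma$ or $-\sigma$ with probability at least $1-n^{-1/15}$.*

**Remark.** For two equal clusters, Corollary 1 of Yang & Xu (2015) requires $p-q\gtrsim\sqrt{m\log n/n}$ with $m\gtrsim\log n$ subgraphs. Condition (4) has the order of their best case when $p$ is constant, and is weaker by a factor $\sqrt p$ in sparse graphs. It does not deteriorate with the amount of coarsening. On the other hand, their model allows many clusters, outliers and heterogeneous probabilities, and ours does not. We do not know whether Step 3 can be omitted, or whether $\log n$ in (4) can be replaced by $\sqrt{\log n}$.

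The theorem does not assert that the coarse levels find any signal. What contraction provides is protection from bad local optima, and the next statement shows that this protection is needed.

**Proposition 1.** *Let $p=(1+\delta)/2$ and $q=(1-\delta)/2$ with $\delta=o(1/\log n)$. With probability $1-o(1)$ there is a swap-optimal bisection $x$ with $|\sigma^\top x|\le\sqrt n\log n$.*

**Remark.** A solver with access to $A$ could return this $x$. Step 3 would leave it unchanged, as would a finishing procedure that makes only improving swaps. Thus Theorem 2 fails for such solvers, even when $p-q$ exceeds (4) by a factor $n^{1/2-o(1)}$.

### 3.3. Complexity

Let $e_u=-x_u(Ax)_u$ be the number of neighbors of $u$ on the opposite side minus the number on its own side.

**Theorem 3.** *Under the assumptions of Theorem 2, implement Step 4 as follows: take a node with the largest $e_u$ on each side, swap these two nodes if the gain is positive, and repeat until it is not. With probability at least $1-n^{-1/15}$, this stops at $\pm\sigma$ after $O(n)$ swaps, and Algorithm 1 takes time $O(n^2p)$ apart from the call to $\mathfrak A$.*

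The work outside the coarse solver is therefore linear in the number of edges.

## References

Abbe, E., Bandeira, A. S., and Hall, G. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1), 2016.

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276(8), 2019.

Boppana, R. B. Eigenvalues and graph bisection: An average-case analysis. In *FOCS*, 1987.

Bui, T., Heigham, C., Jones, C., and Leighton, T. Improving the performance of the Kernighan–Lin and simulated annealing graph bisection algorithms. In *DAC*, 1989.

Buluç, A., Meyerhenke, H., Safro, I., Sanders, P., and Schulz, C. Recent advances in graph partitioning. In *Algorithm Engineering*, 2016. arXiv:1311.3144.

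Carson, T. and Impagliazzo, R. Hill-climbing finds random planted bisections. In *SODA*, 2001.

Çatalyürek, Ü. V., et al. More recent advances in (hyper)graph partitioning. *ACM Computing Surveys*, 2023. arXiv:2205.13202.

Cohen-Addad, V., Kosowski, A., Mallmann-Trenn, F., and Saulpic, D. On the power of Louvain in the stochastic block model. In *NeurIPS*, 2020.

Condon, A. and Karp, R. M. Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, 18(2), 2001.

Fiduccia, C. M. and Mattheyses, R. M. A linear-time heuristic for improving network partitions. In *DAC*, 1982.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Transactions on Information Theory*, 62(5), 2016.

Hendrickson, B. and Leland, R. A multilevel algorithm for partitioning graphs. In *Supercomputing*, 1995.

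Jerrum, M. and Sorkin, G. B. The Metropolis algorithm for graph bisection. *Discrete Applied Mathematics*, 82, 1998.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. In *ICML*, 2017.

Karypis, G. and Kumar, V. A fast and high quality multilevel scheme for partitioning irregular graphs. *SIAM Journal on Scientific Computing*, 20(1), 1998.

Kernighan, B. W. and Lin, S. An efficient heuristic procedure for partitioning graphs. *Bell System Technical Journal*, 49(2), 1970.

Minzer, D., Sah, A., and Sawhney, M. On perfectly friendly bisections of random graphs. *Annals of Probability*, 52(6), 2024.

Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for the planted bisection model. *Electronic Journal of Probability*, 21, 2016.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

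Yang, W. and Xu, H. A divide and conquer framework for distributed graph clustering. In *ICML*, 2015.

## Appendix

### A. Concentration Inequalities

**Fact 1** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $Y$ be an $n\times n$ matrix whose entries are independent, or independent up to symmetry. Suppose that they are centered and bounded by one in absolute value, and that the variances in every row and column sum to at most $v$. Then $\|Y\|\le C(\sqrt v+\sqrt{\log n})$ with probability at least $1-n^{-3}$. The nonsymmetric case follows from the symmetric one by dilation.

**Fact 2** (Freedman, 1975). Let $Q_i$ be a martingale with $Q_0=0$, increments bounded by $2$ in absolute value, and predictable quadratic variation $V_i$. Then
$$\mathbb P(\exists i:\ |Q_i|\ge t,\ V_i\le v)\le2\exp\Big(-\frac{t^2}{2v+4t/3}\Big).$$
We also apply Fact 2 to sums of independent variables and of adapted indicators.

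### B. Proof of Theorem 1

**Lemma 1.** *There are an absolute constant $C_0\ge1$ and random pairs $(\Delta(h),y(h))$, $h\in\mathbb R$, on one probability space, with the following properties. The variable $\Delta(h)$ is Bernoulli with mean $\Phi(h)$, and $y(h)-\Delta(h)$ is standard normal and independent of $\Delta(h)$. For all $h,h'$,*
$$|y(h)-y(h')|\le C_0|h-h'|,\qquad \mathbb P(\Delta(h)\ne\Delta(h'))\le C_0|h-h'|.$$

*Proof.* Let $U,U'$ be independent and uniform on $(0,1)$. Let $y(h)$ be the $U$-quantile of the density $\psi_h(y)=(1-\Phi(h))\varphi(y)+\Phi(h)\varphi(y-1)$. Put
$$r(h)=\frac{\Phi(h)\varphi(y(h)-1)}{\psi_h(y(h))},\qquad \Delta(h)=\mathbb 1\{U'\le r(h)\}.$$
By Bayes' rule each pair has the required law. Implicit differentiation gives
$$\frac{dy}{dh}=\frac{\varphi(h)\,(\Phi(y)-\Phi(y-1))}{\psi_h(y)} .$$

This expression is invariant under $(h,y)\mapsto(-h,1-y)$, so we may assume $y\ge1/2$. Then $\Phi(y)-\Phi(y-1)\le C\varphi(y-1)/y$.

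- If $y\ge|h|$, use $\psi_h(y)\ge\Phi(h)\varphi(y-1)$ and $\varphi(h)/\Phi(h)\le1+|h|$. The derivative is at most $C(1+|h|)/y\le C$.
- If $y<|h|$, use $\psi_h(y)\ge\varphi(y)\ge e^{-y}\varphi(y-1)$. The derivative is at most $C\varphi(h)e^{|h|}\le C$.

This proves the first bound.

Next, $\log\frac r{1-r}=\log\frac{\Phi(h)}{1-\Phi(h)}+y-\frac12$, so
$$\frac{dr}{dh}=r(1-r)\Big[\frac{\varphi(h)}{\Phi(h)(1-\Phi(h))}+\frac{dy}{dh}\Big].$$
Since $\mathbb Er=\Phi(h)$, concavity gives $\mathbb E[r(1-r)]\le\Phi(h)(1-\Phi(h))$. Hence $\mathbb E|dr/dh|\le C$. The second bound follows because $\mathbb P(\Delta(h)\neq\Delta(h'))=\mathbb E|r(h)-r(h')|$. ∎

We now prove the theorem with
$$\epsilon=\gamma\varphi(H)/16,\qquad \kappa=\epsilon^{3/2}/(24C_0),\qquad \beta=4/\epsilon .$$
Call a run of (3) *trapped* if every block has at most $\gamma\ell/4$ indices with $|h_i|>H$. We take $N$ large, so that $1/2\le b\ell\le1$.

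**Shifted runs.** Let $J=\lceil N^{1/6}\rceil$. For $0\le t<J$, run $t$ is the process (3) started from $S_0=tJ$. For the sequence $(h_i)$, this is equivalent to shifting $\xi$ by the vector $btJs$. The total variation distance between two normal laws with identity covariance is at most the distance between their means. Thus the probabilities of being trapped in run $t$ and in run $0$ differ by at most
$$bJ^2\sqrt N\le4N^{-1/6}\log^2N. \tag{5}$$

**Coupling.** Since $\|L\|<1$, we can write $\xi=Lg+\xi'$ with independent $g\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,I-LL^\top)$. With $y_j=\Delta_j+g_j$, the recursion becomes
$$h_i=a_i+\xi'_i+\sum_{j<i}L_{ij}y_j+bs_iS_{i-1}. \tag{6}$$
The variables $g_i,\zeta_i$ are independent of $\xi'$ and of the earlier steps. Given these, $(\Delta_i,y_i)$ therefore has the law in Lemma 1 with $h=h_i$.

We may thus generate all $J$ runs together from (6). They share $\xi'$, and at step $i$ they all use the same fresh copy of the family in Lemma 1, each at its own value of $h_i$. Every run has the correct marginal law.

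**Comparing two runs.** Fix two runs and mark the one with smaller $S_0$ by primes. Put
$$D_i=S_i-S_i',\qquad f=h-h',\qquad \eta=L(y-y').$$
Then $N^{1/6}\le D_0\le N$ and $f_i=\eta_i+bs_iD_{i-1}$. Write $\|\cdot\|_{[i]}$ for the Euclidean norm of the first $i$ coordinates. Since $L$ is lower triangular, Lemma 1 gives the first inequality below. The second follows from it and $\kappa C_0\le1/2$:
$$\|\eta\|_{[i]}\le\kappa C_0\|f\|_{[i]},\qquad \|f\|_{[i]}\le2b\Big(\sum_{0\le j<i}D_j^2\Big)^{1/2}. \tag{7}$$

Write $\Phi(h_i)-\Phi(h_i')=w_if_i$, where $w_i$ is a value of $\varphi$ between $h_i$ and $h'_i$. Then $0\le w_i\le1/2$, and $w_i\ge\varphi(H)$ whenever $|h_i|,|h_i'|\le H$. We have
$$D_i-D_{i-1}=bw_is_i^2D_{i-1}+w_is_i\eta_i+Q_i-Q_{i-1}, \tag{8}$$
where $Q$ is a martingale with $Q_0=0$ and increments bounded by $2$.

The $i$th conditional variance of $Q$ is at most $\min\{1,C_0|f_i|\}$. By (7), its predictable variation satisfies $V_i\le N$ and
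$$V_i\le C_0\sqrt N\|f\|_{[i]}\le2C_0bN\max_{j<i}|D_j| .$$
Apply Fact 2 for $v=1,\dots,N$ with deviation $C\sqrt v\log N$. With probability at least $1-N^{-2}$,
$$|Q_i|\le C\log^2N\,\max_{j<i}|D_j|^{1/2}\qquad\text{for all }i\ge1. \tag{9}$$

**At most one run is trapped.** Suppose that (9) holds and both runs are trapped. Put $T_k=D_{k\ell}$. We claim that for every block $I_k$,
$$T_{k-1}/2\le D_i\le4T_{k-1}\quad(i\in I_k),\qquad T_k\ge(1+\epsilon)T_{k-1}. \tag{10}$$

Fix $i\in I_k$, assume the claims for earlier blocks and indices, and write $T=T_{k-1}$. Then
$$\max_{j<i}|D_j|\le4T,\qquad \sum_{j<i}D_j^2\le16\ell T^2\sum_{t\ge0}(1+\epsilon)^{-2t}\le32\ell T^2/\epsilon .$$
Sum (8) from the beginning of $I_k$ to $i$. There are three contributions.

- The terms $bw_js_j^2D_{j-1}$ are nonnegative and sum to at most $2T$.
- By (7), the terms containing $\eta$ total at most $\sqrt\ell\,\|\eta\|_{[i]}\le12\kappa C_0T/\sqrt\epsilon=\epsilon T/2$ in absolute value.
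- By (9), the martingale contributes at most $C\sqrt T\log^2N\le\epsilon T/2$ in absolute value, because $T\ge N^{1/6}$.

Hence $(1-\epsilon)T\le D_i\le(3+\epsilon)T$, which gives the first claim.

Since both runs are trapped, at least $\gamma\ell/2$ indices $j\in I_k$ have $s_j\ne0$ and $w_j\ge\varphi(H)$. At $i=k\ell$, the first contribution is therefore at least
$$b\cdot\frac{\gamma\ell}2\cdot\varphi(H)\cdot\frac T2\ge2\epsilon T .$$
This completes the proof of (10).

There are at least $\beta\log N-1$ blocks, so (10) forces the last $T_k$ to be at least $N^2/2$. This contradicts $|D_i|\le D_0+N\le2N$.

Consequently, outside an event of probability $J^2N^{-2}$, at most one of the $J$ runs is trapped. The expected number of trapped runs is at most $2$. By (5), run $0$ is trapped with probability at most $2/J+4N^{-1/6}\log^2N\le N^{-1/7}$. ∎

### C. Proof of Theorem 2

Condition (4) reads $\lambda\ge C_\alpha\log n$, and it implies $\sqrt d\ge C_\alpha\log n$. We choose $C_\alpha$ after the other constants, and then take $n$ large.

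#### C.1. Three preliminary lemmas

We realize Step 1 as follows. Keep a pool of the nodes that are neither visited nor matched. When a node of the pool is visited, it leaves the pool and *inspects* the remaining members in fresh random order, until it finds a neighbor or exhausts the pool. If it finds a neighbor, the two are matched. This produces the law specified in Step 1.

Pairs inside the pool have never been inspected. Conditionally on the record of this procedure, the uninspected entries of $A$ are independent with their original probabilities.

**Lemma 2.** *With probability $1-O(1/n)$:*

*(a) $\|W\|\le C\sqrt d$, $\|W\sigma\|_\infty\le C\sqrt{d\log n}$, and all degrees are at most $Cd$;*

*(b) every node belongs to at most $C\log n/q$ inspected pairs, and at most $C\log n/q$ nodes are unmatched. Here $\log n/q=o(n)$.*

*Proof.* Part (a) follows from Facts 1 and 2.

A node makes more than $k$ inspections with probability at most $(1-q)^k$. So, with probability $1-O(1/n)$, no node makes more than $C\log n/q$ of them. The first node that stays unmatched has inspected the whole pool, which bounds the number of unmatched nodes.

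When a visited node has $k$ candidates, a given candidate is inspected with conditional probability at most $k^{-1}\sum_{j\ge0}(1-q)^j=1/(qk)$. The values of $k$ at different visits are distinct, so these probabilities sum to at most $(1+\log n)/q$. Fact 2 and a union bound give (b). Finally, $\log n/q\le n\log n/(\alpha d)=o(n)$. ∎

The next lemma extracts a Gaussian summand from a sum of Bernoulli variables, with an error far smaller than that of a normal approximation. Its last step is the smoothing property of discrete Gaussians (cf. Regev, 2009).

**Lemma 3.** *For $\theta\in(0,1/2)$ there are $c_\theta,C_\theta>0$ such that the following holds. Let $X$ be a sum of $k$ independent Bernoulli variables with means in $[\theta,1-\theta]$, and let $0<\tau\le c_\theta\sqrt k$. Then $X$ is within total variation distance $C_\theta e^{-c_\theta\sqrt k}$ of $\lfloor R+\tau G\rfloor$, for some real random variable $R$ and an independent standard normal $G$.*

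*Proof.* Constants in this proof may depend on $\theta$, and we may assume that $k$ is large. Each summand is a mixture in which a fair coin has weight $2\theta$. Except with probability $e^{-ck}$, at least $\theta k$ summands are fair. Let $t$ be the largest even integer with $t^2\le\theta k$, and form $t$ groups of $t$ fair coins.

The sum of a group, minus $t/2$, takes a value $j$ with $|j|\le t/4$ with probability
$$2^{-t}\binom t{t/2}\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{t/2+i}\Big)\ge\frac{e^{-4j^2/t}}{\sqrt{2t}} .$$

Put $v=t/16$. Let $\nu_1$ be the law on $\mathbb Z$ proportional to $e^{-j^2/2v}$, and let $\nu_2$ be the law of $\lfloor\sqrt vG\rfloor$. Both give $j$ a mass of at most $Ct^{-1/2}e^{-4j^2/t}$, and both give $\{|j|>t/4\}$ a mass of at most $Ce^{-ct}$. Up to an error $Ce^{-ct}$, each centered group sum is therefore a mixture in which $\nu_1$ and $\nu_2$ each have a constant weight $c'>0$.

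Except with probability $Ce^{-ct}$, at least one group has type $\nu_2$ and at least $t'=\lfloor c't/2\rfloor$ groups have type $\nu_1$. Condition on the types and select exactly these numbers of groups. Their centered sum has the law of $\lfloor\sqrt vG+K_1+\dots+K_{t'}\rfloor$, with independent $K_i\sim\nu_1$.

If $w\ge v$, the density of $\sqrt wG+K_1$ at $y$ is proportional to
$$e^{-y^2/2(v+w)}\sum_{j\in\mathbb Z}\exp\Big(-\frac{(j-yv/(v+w))^2}{2v'}\Big),\qquad v'=\frac{vw}{v+w}\ge\frac v2 .$$
By Poisson summation, the sum equals $\sqrt{2\pi v'}\,(1+O(e^{-cv}))$ uniformly in $y$. So $\sqrt wG+K_1$ is within distance $Ce^{-ct}$ of $\sqrt{v+w}\,G$.

Applying this $t'$ times gives a Gaussian of variance $(t'+1)v\ge ck$, whose law does not depend on the types. Put all other summands, the centering constants and the Gaussian variance in excess of $\tau^2$ into $R$. The total error is at most $Cte^{-ct}$. ∎

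Set $c_1=10^{-5}$. The next lemma shows that it suffices to reach overlap $c_1n$ once.

**Lemma 4.** *Assume Lemma 2(a). Let $x$ be a bisection with $|\sigma^\top x|\ge c_1n$, and let $x'\ne\pm\sigma$ be a bisection whose cut is at most that of $x$. Then $x'$ admits a swap with gain at least $c_1\delta n/4$. Moreover, $\pm\sigma$ are swap-optimal.*

*Proof.* Let $M,M'$ be the two overlaps. By (1), $x^\top Ax=\delta M^2/2-pn+x^\top Wx$, and likewise for $x'$. Hence
$$M'^2\ge M^2-4n\|W\|/\delta\ge c_1^2n^2-Cn^2/\lambda\ge c_1^2n^2/4 .$$

Replacing $\sigma$ by $-\sigma$ if necessary, assume $M'>0$. The vector $z=(\sigma-x')/2$ is supported on the misplaced nodes, of which there are $k\ge1$ on each side. Pair them into $k$ swaps, each of which has $s=1$. Since $x'=\sigma-2z$, equation (2) shows that the average gain of these swaps at $x'$ is at least
$$\delta M'-2+\frac{z^\top W\sigma-2z^\top Wz}{k}\ \ge\ \frac{c_1\delta n}2-2-2\|W\sigma\|_\infty-4\|W\| .$$
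This is at least $c_1\delta n/4$, because $\delta n=\lambda\sqrt d$.

At $\pm\sigma$, every swap has gain at most $-\delta n+2\|W\sigma\|_\infty+2<0$. ∎

#### C.2. The random pass

Let $x^0$ be the output of $\mathfrak A$, let $x^i$ be the bisection after $i$ steps of the pass, and put $M_i=\sigma^\top x^i$. If $u_i,v_i$ are on opposite sides, let $z_i,s_i,\Gamma_i$ be the vector, sign and gain of their swap. Otherwise put $z_i=0$ and $s_i=0$. No node occurs twice in the list, so $z_i$ and $s_i$ are determined by $x^0,u_i,v_i$.

We use only the first $T=\lfloor n/100\rfloor$ steps. Let $\Omega$ be the event that the conclusions of Lemma 2 hold and $|M_0|<n/5$. Let $\mathcal F_i$ be generated by the graph, the record of the matching, $x^0$, and $u_1,v_1,\dots,u_i,v_i$. For a constant $B\ge2$, call step $i$ *irregular* if $|(Wx^{i-1})_w|>B\sqrt d$ for some $w\in\{u_i,v_i\}$, and *regular* otherwise. By (2), a regular step with $z_i\ne0$ satisfies
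$$|\Gamma_i-\delta s_iM_{i-1}|\le3B\sqrt d. \tag{11}$$

**Lemma 5.** *If $B$ is a sufficiently large constant, then on $\Omega$ and for $i\le T$, conditionally on $\mathcal F_{i-1}$, each of the events $s_i=1$ and $s_i=-1$ has probability at least $10^{-2}$, and step $i$ is irregular with probability at most $10^{-4}$.*

*Proof.* Each new node of the list is uniform among the nodes of the matched pairs not yet used. On $\Omega$, each of the four values of $(x^0_w,\sigma_w)$ is taken by $(n\pm M_0)/4>n/5$ nodes. At most $4T+o(n)$ nodes are unavailable. Hence at least $n/10$ nodes of each type, and at least $n/2$ nodes in total, remain available. This proves the first claim.

At most $n\|W\|^2/(B^2d)$ nodes satisfy $|(Wx^{i-1})_w|>B\sqrt d$. For large $B$ this is at most $10^{-5}n$, which proves the second claim. ∎

Fix such a $B$, and put $\mu=8B\sqrt d/\delta=8Bn/\lambda$. Note that $\mu\ge\sqrt n$.

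**Lemma 6.** *The probability that $\Omega$ holds and $|M_i|<\mu$ for all $0\le i\le T/2$ is at most $n^{-1/14}+O(1/n)$.*

*Proof.* We identify the first $N$ steps of the pass with the process (3).

*Parameters.* Let $\theta=\alpha^2/2$. Let $\rho=c_2\sqrt d$, where $c_2>0$ is small enough that Lemma 3 applies with $\tau=\sqrt2\rho$ whenever $k\ge\alpha^2d/4$. Put
$$\gamma=10^{-2},\qquad H=12B/c_2+5,\qquad b=\frac{4\delta}\rho=\frac{4\lambda}{c_2n}.$$
Take $\kappa,\beta$ from Theorem 1, and let $N=\lceil\beta\log n/b\rceil$. Then $\sqrt n\le N\le Cn/C_\alpha$, and in particular $N\le T/2$. Also $\beta\log N\le bN\le\log^2N$ and $\ell\ge c\sqrt n$.

*The hidden coins.* Call a node *active* if it belongs to a matched pair that contains some $u_i$ or $v_i$ with $i\le N$. Let $u_i'$ be the node matched to $u_i$. Say that $w$ is *eligible for $i$* if $w$ is not active and neither $\{u_i,w\}$ nor $\{u_i',w\}$ was inspected.

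Let $\mathcal H$ contain the record of the matching, the list in Step 3, and the internal randomness of $\mathfrak A$. It also contains all entries of $A$, with one exception: for $i\le N$ and $w$ eligible for $i$, it contains only the sum $A_{u_iw}+A_{u_i'w}$. These data determine the coarse graph, and hence $x^0$ and all $z_i,s_i$.

When such a sum equals one, call $A_{u_iw}$ a *coin of step $i$*. The list in Step 3 is independent of the graph given the record of the matching. Therefore the coins are independent given $\mathcal H$. Their conditional means lie in $[\theta,1-\theta]$, because each of the two configurations with sum one has probability between $\alpha^2p$ and $p$.

*The gains.* We have $x^{i-1}=x^0+2\sum_{j<i}\Delta_jz_j$, where $\Delta_j$ indicates that swap $j$ is made. If $z_i\ne0$, then (2) gives
$$\Gamma_i=X_i+k_i+2\sum_{j<i}(z_i^\top Az_j)\Delta_j. \tag{12}$$
Here $X_i$ is the sum of the coins of step $i$, some of them complemented according to the signs in $x^0$, and $k_i$ is an integer determined by $\mathcal H$. The integers $z_i^\top Az_j$ involve only active nodes, so they too are determined by $\mathcal H$. By (1),
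$$2z_i^\top Az_j=\rho\,(L_{ij}+bs_is_j),\qquad\text{where } L_{ij}=2z_i^\top Wz_j/\rho\quad(j<i).$$
Put $L_{ij}=0$ for $j\ge i$.

*The hypotheses of Theorem 1.* The following three properties are determined by $\mathcal H$. The probability that $\Omega$ holds and one of them fails is $O(1/n)$.

(i) *Every step $i\le N$ has at least $\alpha^2d/4$ coins.* By Lemma 2(b), at least $n/2$ nodes are eligible for $i$. Given the record and the list, each of them independently yields a coin with probability at least $\alpha^2p$. Apply Fact 2.

(ii) *Every block has at least $\gamma\ell$ indices with $s_i\ne0$.* This follows from Lemma 5 and Fact 2.

(iii) *We have $\|L\|\le\kappa$.* Let $W^<$ keep the entries $W_{uv}$ for which $u$ occurs in a step $i\le N$ and $v$ occurs in an earlier step, and set all other entries to zero. This pattern depends only on the list. The vectors $z_i$ have disjoint supports and squared norms at most $2$, so $\|L\|\le4\|W^<\|/\rho$.

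Given the record and the list, Fact 1 bounds the uninspected part of $W^<$ by $C(\sqrt{Np}+\sqrt{\log n})$. Every inspected edge belongs to the matching, so the inspected entries of $W^<$ are nonedges and have absolute value at most $p$. By Lemma 2(b), this part has absolute row and column sums at most $C\log n$. Thus
$$\|L\|\le C\big(\sqrt{N/n}+\log n/\sqrt d\big)\le\kappa$$
when $C_\alpha$ is large.

*Replacing the coins by Gaussians.* Condition on $\mathcal H$ and assume (i)–(iii). By Lemma 3, we can enlarge the probability space so that
$$X_i=\lfloor R_i+\rho(\xi_i+\zeta_i)\rfloor\qquad\text{for all $i\le N$ with $z_i\ne0$},$$
except with probability $CNe^{-c\sqrt d}=O(1/n)$. Here all $\xi_i,\zeta_i$ are independent standard normal variables, independent of $(R_i)$.

All terms in (12) are integers, and $\lfloor y\rfloor\ge j$ is equivalent to $y\ge j$ for an integer $j$. So the rule $\Gamma_i\ge1$ is exactly the rule in (3) with $a_i=(R_i+k_i-1)/\rho$. Moreover,
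$$|\rho(h_i+\zeta_i)-\Gamma_i|\le1. \tag{13}$$
If $z_i=0$, put $a_i=0$. Then $h_i=\xi_i$, and the value of $\Delta_i$ in (3) affects nothing.

Condition also on $(R_i)$ and apply Theorem 1. The process is trapped with probability at most $N^{-1/7}\le n^{-1/14}$.

*A small overlap forces trapping.* Suppose that $\Omega$ holds and $|M_i|<\mu$ for all $i\le N$. By (11), a regular step with $z_i\ne0$ has $|\Gamma_i|\le11B\sqrt d$. In view of (13), every regular step with $|\xi_i|,|\zeta_i|\le5$ therefore has $|h_i|\le H$.

By Lemma 5 and Fact 2, outside an event of probability $Cne^{-c\ell}$, each block has at most $\gamma\ell/8$ irregular steps and at most $\gamma\ell/8$ steps with $\max\{|\xi_i|,|\zeta_i|\}>5$. The process is then trapped. Adding the exceptional probabilities proves the lemma. ∎

#### C.3. Completing the proof

Work on $\Omega$, and let $i_0$ be the first index with $|M_{i_0}|\ge\mu$. This is a stopping time for $(\mathcal F_i)$. Suppose that $i_0\le T/2$. By symmetry we may assume $M_{i_0}\ge\mu$.

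As long as $M_{i-1}\ge\mu/2$, we have $\delta M_{i-1}\ge4B\sqrt d$. By (11), a regular step then makes its swap if $s_i=1$ and rejects it if $s_i=-1$. By Lemma 5, the conditional mean of $M_i-M_{i-1}$ is at least $4(10^{-2}-2\cdot10^{-4})\ge0.03$.

Apply Fact 2 to the martingale part of $M_i/4$, started at $i_0$ and stopped when $M_i$ first falls below $\mu/2$. Except with probability $Cne^{-c\mu}$,
$$M_{i_0+k}\ \ge\ \mu+0.03k-(0.01k+\mu/4)$$
for all $k\le T-i_0$ up to and including the stopping time. The right side exceeds $\mu/2$, so the walk is never stopped. Hence $M_T\ge0.01\,T\ge c_1n$.

Now combine this with Lemmas 2 and 6. With probability at least $1-n^{-1/14}-O(1/n)\ge1-n^{-1/15}$, Lemma 2(a) holds and either $|M_0|\ge n/5$ or $|M_T|\ge c_1n$. The final output is swap-optimal, and its cut is at most those of $x^0$ and $x^T$. By Lemma 4 it equals $\pm\sigma$. ∎

### D. Proofs of Proposition 1 and Theorem 3

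**Proof of Proposition 1.** We use the following theorem of Minzer et al. (2024). There is $\gamma_0>0$ such that, for even $n$ and with probability $1-o(1)$, the random graph $G(n,1/2)$ has a bisection in which every node has at least $\gamma_0\sqrt n$ more neighbors on its own side than on the other.

Let $A^0$ be the adjacency matrix of $G(n,1/2)$, and choose such a bisection $x$ as a function of $A^0$. By symmetry we may take $\sigma$ to be an independent uniform bisection. Then $|\sigma^\top x|\le\sqrt n\log n$ with probability $1-o(1)$.

Independently for each pair, with probability $\delta$, overwrite $A^0_{uv}$ by $\mathbb 1\{\sigma_u=\sigma_v\}$. The resulting matrix $A$ has the required law. Given $A^0$ and $\sigma$, the quantity $x_u(Ax)_u$ is a sum of independent bounded variables. Its variance is at most $\delta n$, and its mean is at least
$$(1-\delta)\gamma_0\sqrt n-\delta\,(|\sigma^\top x|/2+1)=(\gamma_0-o(1))\sqrt n .$$
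Since $\delta\log n=o(1)$, Fact 2 shows that $x_u(Ax)_u>0$ for all $u$ with probability $1-o(1)$. Then every swap has gain $e_u+e_v-2A_{uv}<0$. ∎

**Proof of Theorem 3.** Work on the event obtained at the end of Appendix C.3. The gain of a swap is $e_u+e_v-2A_{uv}$, so the selected swap is within $2$ of the best one. By Lemma 4, it gains at least $c_1\delta n/8$ unless the current bisection is $\pm\sigma$, where the procedure stops.

By (1), the cuts of any two bisections differ by at most $\delta n^2/8+n\|W\|/2=O(\delta n^2)$. Hence there are $O(n)$ swaps.

All degrees are $O(d)$. Keeping the nodes of each side in buckets indexed by $e_u$ (Fiduccia & Mattheyses, 1982), each selection and update takes time $O(d)$. The matching, the contraction and the random pass each read the adjacency lists a constant number of times. The total time is $O(nd)=O(n^2p)$. ∎
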